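\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}

\title{BLIS and the Parallelogram Law:\\ A Short Proof of the bi-Lipschitz Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bi-Lipschitz scattering (BLIS) module of Xu et al.\ represents a graph signal by repeatedly applying a frame of filters and separating the outputs into positive and negative parts. Their main theorem states that, for frame bounds $c$ and $C$, a module of depth $m$ multiplies squared distances by a factor between $(c/2)^m$ and $C^m$. The existing arguments work coefficient by coefficient and distinguish cases according to sign. We prove the full theorem in two displayed formulas, with no auxiliary lemma and no cases. By the parallelogram law, the squared distance after a layer is exactly the average of the squared distance between the filter responses and the squared distance between their moduli. This one identity gives both Lipschitz bounds, and it also gives conservation of energy. We then show by example that the constants cannot be improved at any depth.
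\end{abstract}

\section{Introduction}

The geometric scattering transform \citep{gama,gao,zou} extracts features from a signal on a graph by alternating wavelet filters with the entrywise modulus $M$. Since the modulus discards signs, different signals may receive the same features. To prevent this, \citet{xu} introduced the BLIS module, which applies a full frame in each layer and replaces the modulus by the pair $\sigma(t)=(\mathrm{ReLU}(t),\mathrm{ReLU}(-t))$, known elsewhere as the concatenated ReLU \citep{shang}. Their main result, Theorem 3.2 of their paper, shows that this module is bi-Lipschitz with explicit constants.

The proofs of this result and its one-layer versions that we know of are organized around signs. \citet[Appendices C and F]{xu} prove a two-sided scalar inequality by treating equal and opposite signs separately, lift it to a lemma on signals, and induct on the depth. They obtain conservation of energy from a second lemma and a second induction. For one layer, \citet[Proposition 3.3]{freeman} prove the lower bound, and its optimality, by partitioning the frame coefficients according to whether their signs agree. \citet[Appendix A.2]{perugachi} derive the upper bound for $\sigma$ by checking four sign patterns.

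However, there is no need to look at the signs. The two components of $\sigma$ are $\frac12(M+I)$ and $\frac12(M-I)$, and so the parallelogram law gives
\begin{equation}\label{eqn: key}
\|\sigma\bu-\sigma\bv\|^2=\tfrac12\|\bu-\bv\|^2+\tfrac12\|M\bu-M\bv\|^2.
\end{equation}
The last term is at least zero, which is the lower bound. It is at most the term before it, which is the upper bound.

The ingredients of \eqref{eqn: key} are classical. The formula $\mathrm{ReLU}(t)=\frac12(|t|+t)$ is folklore, and \citet[Appendix C.1]{agrawal} use an equivalent splitting to reparametrize concatenated ReLU networks. The parallelogram computation is the one behind the standard fact that a map $T$ is firmly nonexpansive exactly when $2T-I$ is nonexpansive \citep[Chapter 4]{bauschke}. For $T=\mathrm{ReLU}$, that fact is the upper bound for $\sigma$; see \citet{combettes} for this view of activation functions. Our observation is that the computation, kept as an equality, accounts for all of the norm estimates for BLIS. This note does three things:
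\begin{enumerate}
\item We prove the bi-Lipschitz theorem for every frame, weight vector, and depth, with the original constants (Theorem \ref{thm: main}). Beyond the definitions, the proof in Appendix \ref{prf: main} uses only the parallelogram law and the triangle inequality.
\item We read off conservation of energy and an exact distance formula from the same identity (Corollary \ref{cor: energy}).
\item We show that the constants are attained at every depth (Proposition \ref{prop: sharp}).
\end{enumerate}

\section{Background}

\subsection{Notation and Preliminaries}

We work on a connected weighted graph $G$ with $n\geq2$ vertices and identify signals on $G$ with vectors in $\mathbb{R}^n$. Fix a vector $\mathbf{w}$ with positive entries, and set $W=\mathrm{diag}(\mathbf{w})$ and $\|\bx\|_{\mathbf{w}}=\|W\bx\|_2$. Every $\ell^2$ norm with positive vertex weights has this form.

A \emph{stack} is a finite family $\bu=(\bu_\alpha)_\alpha$ of signals, and a single signal counts as a stack with one component. We give stacks the inner product norm
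\[
\|\bu\|^2=\sum_\alpha\|\bu_\alpha\|_{\mathbf{w}}^2,
\]
which is the mixed norm $\|\cdot\|_{\mathbf{w},2}$ of \citet{xu}. The modulus $M$ and all other scalar functions act on stacks entry by entry.

\subsection{Frames and Graph Wavelets}\label{sec: frames}

Real $n\times n$ matrices $F_0,\ldots,F_{J+1}$ form a \emph{frame} with bounds $0<c\leq C<\infty$ if
\begin{equation}\label{eqn: frame}
c\|\bx\|^2\leq\sum_{j=0}^{J+1}\|F_j\bx\|^2\leq C\|\bx\|^2\qquad\text{for all }\bx\in\mathbb{R}^n.
\end{equation}
This is the only hypothesis of Theorem \ref{thm: main}. The rest of this subsection recalls the two frames to which \citet{xu} apply it.

Write $A$ and $D$ for the adjacency and degree matrices, and $L_N=I-D^{-1/2}AD^{-1/2}$ for the normalized Laplacian, a symmetric matrix with spectrum in $[0,2]$. Choose a decreasing function $g$ on $[0,2]$ with $g(0)=1$ and $g(2)=0$, and put $K=W^{-1}g(L_N)W$. Given integer scales $0=s_0<s_1<\cdots<s_{J+1}$ with $s_1=1$, define
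\[
p_j(t)=t^{s_j}-t^{s_{j+1}}\quad(0\leq j\leq J),\qquad p_{J+1}(t)=t^{s_{J+1}}.
\]
The family $\mathcal{W}^{(1)}_J$ has filters $F_j=\sqrt{p_j}(K)$, and the family $\mathcal{W}^{(2)}_J$ has filters $F_j=p_j(K)$. In each, $F_0,\ldots,F_J$ are the wavelets and $F_{J+1}$ is the low-pass filter. The next result is a version of Proposition 2.1 of \citet{xu}. It is checked in Appendix \ref{prf: frame} for completeness.

\begin{proposition}\label{prop: frame}
The family $\mathcal{W}^{(1)}_J$ satisfies \eqref{eqn: frame} with $c=C=1$, and $\mathcal{W}^{(2)}_J$ satisfies it with $c=1/(J+2)$ and $C=1$.
\end{proposition}

\section{BLIS via the Parallelogram Law}

\subsection{The BLIS Module}

Let $\sigma_1(t)=\max(t,0)$ and $\sigma_2(t)=\max(-t,0)$. We filter and activate a stack by forming the larger stacks
\[
F\bu=(F_j\bu_\alpha)_{\alpha,j},\qquad \sigma\bu=(\sigma_k(\bu_\alpha))_{\alpha,k},
\]
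where $0\leq j\leq J+1$ and $k\in\{1,2\}$. The BLIS module of depth $m$ is then given by
\[
\bB_0(\bx)=\bx,\qquad \bB_m(\bx)=\sigma F\bB_{m-1}(\bx).
\]
The components of $\bB_m(\bx)$ are thus the signals $\sigma_{k_m}(F_{j_m}\cdots\sigma_{k_1}(F_{j_1}\bx)\cdots)$, one for each choice of $j_1,k_1,\ldots,j_m,k_m$, in agreement with the original definition.

\subsection{The bi-Lipschitz Property}

We can now state the main theorem.

\begin{theorem}[Theorem 3.2 of \citealp{xu}]\label{thm: main}
For every frame satisfying \eqref{eqn: frame}, every $m\geq1$, and all $\bx,\by\in\mathbb{R}^n$,
\[
\left(\frac c2\right)^m\|\bx-\by\|^2\leq\|\bB_m(\bx)-\bB_m(\by)\|^2\leq C^m\|\bx-\by\|^2.
\]
In particular, $\bB_m$ is injective and has a Lipschitz inverse on its range.
\end{theorem}

The complete proof is Appendix \ref{prf: main}, and it relies on no other result in this note. It applies \eqref{eqn: key} to the filter responses in each layer. The linear half of \eqref{eqn: key} keeps the two signals apart, and the modulus half can at most double their squared distance.

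\begin{remark}
The proof uses nothing about $M$ except that it is $1$-Lipschitz. The theorem therefore holds, with the same constants, for the activations $\frac12(N+I)$ and $\frac12(N-I)$ built from any $1$-Lipschitz map $N$ of $(\mathbb{R}^n,\|\cdot\|_{\mathbf{w}})$ to itself. The map $N$ need not act entrywise.
\end{remark}

\subsection{Conservation of energy and sharpness}

The last term of \eqref{eqn: key} can also be evaluated instead of estimated. This gives the following corollary, proved in Appendix \ref{prf: energy}. Its first part is Theorem 3.4 of \citet{xu}.

\begin{corollary}\label{cor: energy}
For all $\bx\in\mathbb{R}^n$, we have $c^m\|\bx\|^2\leq\|\bB_m(\bx)\|^2\leq C^m\|\bx\|^2$. Moreover, if $c=C=1$, then for all $\bx,\by\in\mathbb{R}^n$,
\begin{equation}\label{eqn: exact}
2^m\|\bB_m(\bx)-\bB_m(\by)\|^2=\|\bx-\by\|^2+\sum_{\ell=0}^{m-1}2^{\ell}\,\|MF\bB_\ell(\bx)-MF\bB_\ell(\by)\|^2.
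\end{equation}
\end{corollary}

Thus, when $c=C=1$, a pair attains the lower bound exactly when its filter responses have equal moduli in every layer. For one layer, one may take $\by=-\bx$, as \citet{freeman} do. The next result gives a pair that works at all depths. It is a particular normalization of the pair that \citet[Appendix B]{xu} use to show that scattering is not injective on bipartite graphs.

\begin{proposition}\label{prop: sharp}
Let $G$ be bipartite with parts $V_1$ and $V_2$, and let $\bx=W^{-1}D^{1/2}\one_{V_1}$ and $\by=W^{-1}D^{1/2}\one_{V_2}$. For either wavelet family and every $m$,
\[
\|\bB_m(\bx)-\bB_m(\by)\|^2=2^{-m}\|\bx-\by\|^2.
\]
Furthermore, for any $0<c\leq C$, the graph with a single edge carries a frame with bounds $c$ and $C$ for which both constants in Theorem \ref{thm: main} are attained for every $m$.
\end{proposition}

The computation appears in Appendix \ref{prf: sharp}.

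\begin{remark}
\citet{xu} pair their main theorem with a non-injectivity theorem for scattering. Its detailed form, their Theorem B.1, provides under assumptions on $G$ two signals $\bx_1\neq\pm\bx_2$ with $MF_j\bx_1=MF_j\bx_2$ for $0\leq j\leq J$. This statement holds without those assumptions. Indeed, $\mathbf{h}=W^{-1}D^{1/2}\one$ satisfies $K\mathbf{h}=\mathbf{h}$, and $p_j(1)=0$ for $j\leq J$, so every wavelet annihilates both $\mathbf{h}$ and $2\mathbf{h}$. Their examples remain more informative, since they also have equal low-pass moduli.
\end{remark}

\section{Conclusion and Future Work}

We have derived the bi-Lipschitz and energy estimates for BLIS from a single identity. As in the original argument, the frame inequality is applied once per layer. The two lemmas on the activations, along with the sign analysis in their proofs, are replaced by the parallelogram law, which also shows exactly how much distance each layer loses.

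By Proposition \ref{prop: sharp}, the optimal lower Lipschitz constant for $\mathcal{W}^{(1)}_J$ on a bipartite graph is $2^{-m/2}$. We have not determined it for other graphs. Formula \eqref{eqn: exact} reduces that question to estimating how well wavelet moduli separate the signals produced inside the network.

\appendix
\part*{Appendix}

\section{Proof of Proposition \ref{prop: frame}}\label{prf: frame}

We follow the spectral argument of \citet{xu}, with Cauchy--Schwarz as the last step.

\begin{proof}
Applying $W^{-1}$ to an orthonormal eigenbasis of $L_N$ gives an eigenbasis of $K$ which is orthonormal for $\|\cdot\|_{\mathbf{w}}$ and has eigenvalues $\lambda_i\in[0,1]$. If $\bx$ has coordinates $a_i$ in this basis and $F_j=f_j(K)$, then
\[
\sum_j\|F_j\bx\|^2=\sum_i a_i^2\sum_jf_j(\lambda_i)^2.
\]
The $J+2$ numbers $p_j(\lambda_i)$ are nonnegative, and their sum telescopes to $1$. Hence the inner sum equals $1$ when $f_j=\sqrt{p_j}$, and lies in $[1/(J+2),1]$ when $f_j=p_j$.
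\end{proof}

\section{Proof of Theorem \ref{thm: main}}\label{prf: main}

\begin{proof}
Write $\Delta_m=\|\bB_m(\bx)-\bB_m(\by)\|^2$, and let $\bu=F\bB_{m-1}(\bx)$ and $\bv=F\bB_{m-1}(\by)$. Since $\sigma_1=\frac12(M+I)$ and $\sigma_2=\frac12(M-I)$, the parallelogram law gives
\begin{equation}\label{eqn: layer}
\Delta_m=\sum_{\pm}\tfrac14\bigl\|(M\bu-M\bv)\pm(\bu-\bv)\bigr\|^2
=\tfrac12\|\bu-\bv\|^2+\tfrac12\|M\bu-M\bv\|^2.
\end{equation}
We have $\|M\bu-M\bv\|\leq\|\bu-\bv\|$, because $\bigl||a|-|b|\bigr|\leq|a-b|$. Therefore
\[
\tfrac c2\,\Delta_{m-1}\leq\tfrac12\|\bu-\bv\|^2\leq\Delta_m\leq\|\bu-\bv\|^2\leq C\Delta_{m-1},
\]
where the two outer inequalities are \eqref{eqn: frame} summed over the components of $\bB_{m-1}(\bx)-\bB_{m-1}(\by)$. Iterating down to $\Delta_0=\|\bx-\by\|^2$ proves the theorem.
\end{proof}

\section{Proof of Corollary \ref{cor: energy}}\label{prf: energy}

\begin{proof}
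If $\by=0$, then $\bv=0$, and \eqref{eqn: layer} reads $\Delta_m=\|\bu\|^2$. This lies between $c\Delta_{m-1}$ and $C\Delta_{m-1}$, and iterating gives the first claim. If $c=C=1$ and $\by$ is arbitrary, then \eqref{eqn: layer} reads $2^m\Delta_m-2^{m-1}\Delta_{m-1}=2^{m-1}\|M\bu-M\bv\|^2$, which telescopes to \eqref{eqn: exact}.
\end{proof}

\section{Proof of Proposition \ref{prop: sharp}}\label{prf: sharp}

\begin{proof}
Since $A\one_{V_1}=D\one_{V_2}$ and $A\one_{V_2}=D\one_{V_1}$, the vectors $W(\bx+\by)$ and $W(\bx-\by)$ are eigenvectors of $L_N$ with eigenvalues $0$ and $2$. Hence $K(\bx+\by)=\bx+\by$ and $K(\bx-\by)=0$. We have $p_0(0)=p_{J+1}(1)=1$, and all other values of the $p_j$ at $0$ and $1$ vanish. For either family, it follows that
\[
F_0\bx=\tfrac12(\bx-\by)=-F_0\by,\qquad F_j\bx=F_j\by\quad(1\leq j\leq J+1).
\]
The signals $\bx$ and $\by$ are nonnegative and have disjoint supports. Thus $\sigma_1F_0$ sends the pair $(\bx,\by)$ to $(\bx/2,\by/2)$, and $\sigma_2F_0$ sends it to $(\by/2,\bx/2)$. All other components of the first layer agree on $\bx$ and $\by$. The remaining layers apply the positively homogeneous map $\bB_{m-1}$ to each component, so
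\[
\Delta_m=2\,\|\bB_{m-1}(\bx/2)-\bB_{m-1}(\by/2)\|^2=\tfrac12\Delta_{m-1}.
\]
This proves the first claim.

If $G$ is a single edge, then $K$ is the orthogonal projection onto the span of $\bx+\by$ in the weighted inner product. Hence $F_0=\sqrt c\,(I-K)$ and $F_1=\sqrt C\,K$ form a frame with bounds $c$ and $C$. For this frame, the computation above gives $\Delta_m=\frac c2\Delta_{m-1}$, so the lower constant is attained. Finally, the only nonzero component of $\bB_m(\bx+\by)$ is $C^{m/2}(\bx+\by)$, so the pair $(\bx+\by,0)$ attains the upper constant.
\end{proof}

\end{document}
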